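# Validity of conditional independence testing under isotonicity, without a sharp null

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hore, Soloff, Barber and Samworth showed that swapping observations within ordered pairs gives a finite-sample test of $X \perp\!\!\!\perp Y \mid Z$ whenever $X$ is stochastically increasing in $Z$. We give a direct proof of this theorem in full generality, with no coupling and no auxiliary null distribution. Each swap can only raise the probability of rejection, while at most a fraction $\alpha$ of the swaps of any data set lead to rejection. We also give a short proof of their power guarantee for max-weight matching, for any partial order and any noise distribution with finite variance.

## 1 Introduction

Let $(X_i,Y_i,Z_i)$, $i\in[n]$, be independent draws from an unknown distribution on $\mathcal X\times\mathcal Y\times\mathcal Z$, and suppose we wish to test whether $X \perp\!\!\!\perp Y\mid Z$. For continuous data, no valid test has nontrivial power unless the null is restricted (Shah and Peters, 2020). Hore, Soloff, Barber and Samworth (2024) restrict it by a monotonicity condition on $P_{X|Z}$. Their main theorem says that a pairwise swapping test then controls Type I error.

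The difficulty is that swapping changes the distribution of the data, even under the null. Earlier arguments for this theorem and its relatives use one of three comparisons.

(a) *With the swapped statistic.* Hore et al. (2024) argue that the swapped statistic is stochastically larger than the observed one, and then apply the permutation tail function to both. That function itself depends on $X_1,\dots,X_n$, so the last step does not follow from the stochastic ordering alone.

(b) *With a sharp null.* The revised paper (Hore et al., 2026, Theorem 2) has the simplest complete proof that we know. Its first step records a monotonicity property and a rank bound for the p-value. The second forms a mixture distribution for each pair, places it between the two true distributions, and compares the data with an artificial sample from these mixtures. The third proves validity for that sample using its swap invariance.

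(c) *With an infeasible test.* For bounded treatment effects, Caughey et al. (2023) compare the p-value with an exact one computed from unobserved potential outcomes. Bugni, Canay and Kim (2026) bring this argument to two-sample problems by constructing such outcomes from a coupling.

### 1.1 Our contribution

We show that no auxiliary experiment is needed. We work under the same condition as Hore et al. (2024).

**Assumption 1** (Stochastic monotonicity). *We have $\mathcal X\subseteq\mathbb R$, the space $\mathcal Z$ carries a partial order $\preceq$, and*
$$P\{X\ge x\mid z\}\le P\{X\ge x\mid z'\}\qquad\text{for all } x\in\mathcal X \text{ and } z\preceq z'.$$

The null hypothesis is
$$H_0^{\mathrm{ICI}}:\quad X\perp\!\!\!\perp Y\mid Z\ \text{ and Assumption 1 holds.}\tag{1}$$

Our proof compares the probability that the test rejects on the data with the probability that it rejects *on the swapped data*. From proof (b) we keep the two deterministic facts of its first step, the monotone comparison of product measures, and the final averaging. All of these are proved below. The mixtures, their two-sided ordering, the artificial sample and its invariance are removed. What remains is the classical argument for permutation tests, with one equality replaced by an inequality.

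In Section 3 we also simplify the proof of the principal power guarantee of Hore et al. (2024). The proof of validity does not depend on that section or on the appendix.

### 1.2 Background: the classical argument

Suppose a finite group $G$ acts on the data $\mathbf X$, and let $R$ be the rejection region of a level-$\alpha$ permutation test. For every $\mathbf x$, at most $\alpha|G|$ elements $g$ satisfy $\mathbf x^g\in R$. If the law of $\mathbf X$ is invariant, then
$$\mathbb P\{\mathbf X\in R\}=\frac1{|G|}\sum_{g\in G}\mathbb P\{\mathbf X^g\in R\}\le\alpha$$
(Hoeffding, 1952; Lehmann and Romano, 2005, Theorem 15.2.1). Only "$\le$" is needed in the first step. We obtain it from the standard fact that stochastically increasing independent coordinates makes an increasing event more likely (see, e.g., Shaked and Shanthikumar, 2007, Section 1.A).

## 2 Methodology

We recall the test of Hore et al. (2024). Write $\mathbf X=(X_i)_{i=1}^n$, and similarly $\mathbf Y$ and $\mathbf Z$. Two choices are made, as arbitrary measurable functions of $(\mathbf Y,\mathbf Z)$.

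1. A *matching*, that is, pairs $(i_1,j_1),\dots,(i_L,j_L)$ made of $2L$ distinct indices, with
$$Z_{i_\ell}\preceq Z_{j_\ell}\qquad\text{for all }\ell.\tag{2}$$

2. Measurable kernels $\psi_\ell:\mathcal X^2\to\mathbb R$ that are *anti-monotone*, meaning that
$$\psi_\ell(x,x')-\psi_\ell(x',x)\ \text{ is nondecreasing in } x \text{ and nonincreasing in } x'.\tag{3}$$

For $\mathbf s\in\{\pm1\}^L$, let $\mathbf x^{\mathbf s}$ be the vector $\mathbf x$ with entries $i_\ell$ and $j_\ell$ exchanged whenever $s_\ell=-1$. Thus $(\mathbf x^{\mathbf r})^{\mathbf s}=\mathbf x^{\mathbf{rs}}$, where signs multiply coordinatewise. Set
$$T(\mathbf x)=\sum_{\ell=1}^L\psi_\ell(x_{i_\ell},x_{j_\ell}),\qquad p(\mathbf x)=2^{-L}\,\#\{\mathbf s: T(\mathbf x^{\mathbf s})\ge T(\mathbf x)\}.\tag{4}$$
The reported p-value is $p=p(\mathbf X)$.

### 2.1 Validity

**Theorem 1** (Hore et al., 2024, Theorem 1). *If $H_0^{\mathrm{ICI}}$ holds, then $\mathbb P\{p\le\alpha\mid\mathbf Y,\mathbf Z\}\le\alpha$ for every $\alpha\in[0,1]$.*

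Every nonempty upper subset of $\mathcal X$ is an increasing union of sets $\mathcal X\cap[x_k,\infty)$ with $x_k\in\mathcal X$. Assumption 1 therefore says that increasing $z$ cannot make an upper set less likely, or a lower set more likely.

*Proof of Theorem 1.* Condition throughout on $(\mathbf Y,\mathbf Z)$. The pairs and kernels are then fixed, and $\mathbf X\sim P_1\times\dots\times P_n$, where $P_i=P_{X|Z}(\cdot\mid Z_i)$. Let $R=\{\mathbf x:p(\mathbf x)\le\alpha\}$.

By (3), raising an entry $x_{i_\ell}$ or lowering an entry $x_{j_\ell}$ cannot decrease any of the differences
$$T(\mathbf x)-T(\mathbf x^{\mathbf s})=\sum_{\ell:\,s_\ell=-1}\big\{\psi_\ell(x_{i_\ell},x_{j_\ell})-\psi_\ell(x_{j_\ell},x_{i_\ell})\big\}.$$
So, with the other coordinates fixed, $R$ is an upper set in $x_{i_\ell}$ and a lower set in $x_{j_\ell}$. By (2), swapping pair $\ell$ puts the stochastically larger factor $P_{j_\ell}$ in position $i_\ell$ and the smaller factor $P_{i_\ell}$ in position $j_\ell$. Replacing the factors one at a time and using Fubini's theorem gives
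$$\mathbb P\{\mathbf X\in R\}\le\mathbb P\{\mathbf X^{\mathbf s}\in R\}\qquad\text{for every }\mathbf s.\tag{5}$$

Now let $S=\{\mathbf s:\mathbf X^{\mathbf s}\in R\}$. If $S$ is nonempty, choose $\mathbf r\in S$ minimizing $T(\mathbf X^{\mathbf r})$. Since $\mathbf s\mapsto\mathbf{rs}$ is a bijection,
$$|S|\le\#\{\mathbf s:T(\mathbf X^{\mathbf s})\ge T(\mathbf X^{\mathbf r})\}=2^Lp(\mathbf X^{\mathbf r})\le2^L\alpha.\tag{6}$$
Summing (5) over $\mathbf s$ yields $2^L\,\mathbb P\{\mathbf X\in R\}\le\mathbb E|S|\le2^L\alpha$. $\square$

The same reasoning covers the Monte Carlo test. For $\mathbf s^{(1)},\dots,\mathbf s^{(M)}$ i.i.d. uniform on $\{\pm1\}^L$, drawn without reference to $\mathbf X$, define
$$\hat p_M(\mathbf x)=\frac{1+\#\{m\in[M]:T(\mathbf x^{\mathbf s^{(m)}})\ge T(\mathbf x)\}}{1+M}.$$

**Theorem 2** (Hore et al., 2024, Theorem 2). *If $H_0^{\mathrm{ICI}}$ holds, then $\mathbb P\{\hat p_M(\mathbf X)\le\alpha\mid\mathbf Y,\mathbf Z\}\le\alpha$ for every $M\in\mathbb N$ and $\alpha\in[0,1]$.*

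*Proof of Theorem 2.* Condition on $(\mathbf Y,\mathbf Z)$. Draw a further independent uniform sign vector $\mathbf r^{(0)}$ and put $\mathbf r^{(m)}=\mathbf r^{(0)}\mathbf s^{(m)}$. Then $\mathbf r^{(0)},\dots,\mathbf r^{(M)}$ are i.i.d. and independent of $\mathbf X$, so the ranks
$$q_m=\frac{\#\{0\le k\le M:T(\mathbf X^{\mathbf r^{(k)}})\ge T(\mathbf X^{\mathbf r^{(m)}})\}}{1+M},\qquad 0\le m\le M,$$
are identically distributed. As in (6), at most $\alpha(1+M)$ of them are at most $\alpha$. Hence $\mathbb P\{q_0\le\alpha\}\le\alpha$.

With all the signs held fixed, the proof of (5) applies to the region $\{\hat p_M\le\alpha\}$. Since $q_0=\hat p_M(\mathbf X^{\mathbf r^{(0)}})$, averaging over the signs gives $\mathbb P\{\hat p_M(\mathbf X)\le\alpha\}\le\mathbb P\{q_0\le\alpha\}\le\alpha$. $\square$

## 3 Power analysis

Following Hore et al. (2024, Section 5), consider the alternative
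$$X_i=\mu_i+\zeta_i,\qquad\mu_i=\mu(Y_i,Z_i),\tag{7}$$
where $\mu$ may depend on $n$. The errors $\zeta_i$ are independent of $(\mathbf Y,\mathbf Z)$ and i.i.d. from a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$. We take the relation $\preceq$ to be measurable, and write $\mathrm{Mon}(\mathcal Z)$ for the measurable nondecreasing functions on $\mathcal Z$. The empirical isotonic signal strength is
$$\widehat{\mathrm{ISS}}_n=\inf_{g\in\mathrm{Mon}(\mathcal Z)}\Big(\sum_{i=1}^n\{\mu_i-g(Z_i)\}^2\Big)^{1/2}.$$

*Max-weight matching* chooses the pairs to maximize $\sum_\ell c_{i_\ell j_\ell}$, where
$$c_{ij}=(\mu_i-\mu_j)_+^2\,\mathbf 1\{Z_i\preceq Z_j\}.$$
It uses the kernels $\psi_\ell(x,x')=w_\ell(x-x')$ with $w_\ell=(\mu_{i_\ell}-\mu_{j_\ell})_+$. Pairs of weight zero do not affect $p$, and we discard them. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

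**Theorem 3.** *Fix $\alpha\in(0,1)$. Suppose that (7) holds and that $\max_i|\mu_i|/\widehat{\mathrm{ISS}}_n=o_P(1)$, where the ratio is infinite if its denominator vanishes. Then max-weight matching satisfies*
$$\Phi\Big(\frac{\widehat{\mathrm{ISS}}_n}{\sqrt2\,\sigma}-z_\alpha\Big)-o_P(1)\le\mathbb P\{p\le\alpha\mid\mathbf Y,\mathbf Z\}\le\Phi\Big(\frac{\widehat{\mathrm{ISS}}_n}{\sigma}-z_\alpha\Big)+o_P(1).$$

This contains Theorem 3 of Hore et al. (2024), which also requires $\max_i|\mu_i|^4/\widehat{\mathrm{ISS}}_n=o_P(1)$. Their proof passes through finite-sample bounds involving sixth moments. It builds a matching from isotonic median regression, which requires the $Z_i$ to be totally ordered. The counterpart in the revised paper (Hore et al., 2026, Theorem 8) is stated for real $Z$; our comparison of proofs here concerns only the 2024 text.

The proof is in Appendix A. We keep their division into a deterministic bound and a normal approximation. For the first we use assignment duality, which works for any partial order. For the second we settle strong signals by Chebyshev's inequality, so the approximation is needed only for bounded signals.

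## 4 Discussion

Validity rests on the single inequality (5). We close with two comments on scope.

- *Ordered responses.* The proofs in Section 2.1 apply unchanged when $\mathcal X$ is any partially ordered measurable space, provided Assumption 1 is imposed for all measurable upper sets and (3) is read in that order. Vector-valued responses are also treated by Hore et al. (2026, Theorem 13).
- *Finite-sample power.* Our proof of Theorem 3 gives no rate for the $o_P(1)$ terms. It therefore does not replace the explicit bounds that Hore et al. (2024, Appendix A) give under stronger moment conditions.

## A Proofs of results from Section 3

### A.1 The weight of the best matching

The duality used below is due to Egerváry (1931), and we include its standard proof by longest walks. Related links between matchings and the $\ell_1$ distance to monotonicity are known in property testing (Berman, Raskhodnikova and Yaroslavtsev, 2014; Aliakbarpour et al., 2019).

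**Lemma A.4.** *For any partial order, the weights of max-weight matching satisfy $\widehat{\mathrm{ISS}}_n\le\|\mathbf w\|_2\le\sqrt2\,\widehat{\mathrm{ISS}}_n$.*

*Proof.* The upper bound is as in Hore et al. (2024). Given $g\in\mathrm{Mon}(\mathcal Z)$, put $e_i=\mu_i-g(Z_i)$. By (2), $0<w_\ell\le e_{i_\ell}-e_{j_\ell}$, so $w_\ell^2\le2(e_{i_\ell}^2+e_{j_\ell}^2)$. Sum over the disjoint pairs and take the infimum over $g$.

For the lower bound, let $\pi$ maximize $W=\sum_kc_{k\pi(k)}$ over permutations of $[n]$. The arcs $k\to\pi(k)$ with $c_{k\pi(k)}>0$ form vertex-disjoint paths, because $\mu$ strictly decreases along them. Pairing the first and last vertex of each path gives a matching, by transitivity. The square of a sum of positive numbers is at least the sum of their squares, so this matching has weight at least $W$. Hence $W\le\|\mathbf w\|_2^2$.

Next we find $a_i,b_j\ge0$ such that
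$$a_i+b_j\ge c_{ij}\quad\text{for all }i,j,\qquad\sum_j(a_j+b_j)=W.\tag{8}$$
In the complete directed graph on $[n]$, give the arc $k\to i$ length $c_{i\pi(k)}-c_{k\pi(k)}$. No cycle has positive length, since reassigning $\pi(k)$ to $i$ along each of its arcs would improve $\pi$. The greatest length $a_i$ of a walk ending at $i$ is therefore finite, and
$$a_i\ge a_k+c_{i\pi(k)}-c_{k\pi(k)}\qquad\text{for all }i,k.$$
Subtract a constant so that $\min_ia_i=0$, and put $b_{\pi(k)}=c_{k\pi(k)}-a_k$. Then (8) holds, and taking $i$ with $a_i=0$ shows that $b_j\ge0$.

Finally, define
$$g(z)=\max\{\mu_i-\sqrt{a_i}:Z_i\preceq z\},$$
with the value $\min_i(\mu_i-\sqrt{a_i})$ if the set is empty. Then $g\in\mathrm{Mon}(\mathcal Z)$. If $Z_i\preceq Z_j$, then (8) gives $\mu_i-\mu_j\le\sqrt{a_i}+\sqrt{b_j}$. It follows that
$$-\sqrt{a_j}\le g(Z_j)-\mu_j\le\sqrt{b_j},$$
and so $\widehat{\mathrm{ISS}}_n^2\le\sum_j(a_j+b_j)=W\le\|\mathbf w\|_2^2$. $\square$

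### A.2 Power as a function of the weights

For $\mathbf w\neq0$, put $\lambda=\|\mathbf w\|_2$, $\mathbf v=\mathbf w/\lambda$ and $\tau=\sqrt2\,\sigma$. Given $(\mathbf Y,\mathbf Z)$, the differences $\eta_\ell=\zeta_{i_\ell}-\zeta_{j_\ell}$ are i.i.d. from a fixed law with mean zero and variance $\tau^2$. With $\mathbf s$ an independent uniform sign vector,
$$p=\mathbb P\Big\{\sum_\ell s_\ell D_\ell\ge\sum_\ell D_\ell\ \Big|\ \mathbf D\Big\},\qquad D_\ell=\lambda v_\ell^2+v_\ell\eta_\ell.$$
The conditional power is thus a function $\beta(\mathbf w)$ of the weights alone.

We use Lindeberg's central limit theorem and the following case of the Berry–Esseen theorem (Feller, 1971, Section XVI.5). There is a universal constant $C$ such that, for every nonzero $\mathbf d\in\mathbb R^L$,
$$\sup_t\Big|\mathbb P\Big\{\sum_\ell s_\ell d_\ell\ge t\|\mathbf d\|_2\Big\}-\bar\Phi(t)\Big|\le C\,\frac{\|\mathbf d\|_\infty}{\|\mathbf d\|_2}.\tag{9}$$

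**Lemma A.5.** *As $\|\mathbf w\|_\infty/\|\mathbf w\|_2\to0$, we have $\beta(\mathbf w)-\Phi(\|\mathbf w\|_2/\tau-z_\alpha)\to0$, uniformly over $L$ and $\mathbf w\in(0,\infty)^L$.*

*Proof.* By passing to subsequences, it suffices to treat deterministic sequences with $\|\mathbf v\|_\infty\to0$ and $\lambda\to\lambda_*\in[0,\infty]$.

Suppose first that $\lambda_*=\infty$. The sum $V=\sum_\ell\mathbf 1\{s_\ell=-1\}D_\ell$ has independent terms, mean $\lambda/2$ and variance at most $(\lambda^2\|\mathbf v\|_\infty^2+\tau^2)/2$. The inequalities of Markov and Chebyshev give
$$\alpha\{1-\beta(\mathbf w)\}\le\mathbb E[p]=\mathbb P\{V\le0\}\le2\|\mathbf v\|_\infty^2+2\tau^2/\lambda^2\to0.$$
So $\beta(\mathbf w)\to1$, as required.

Now suppose that $\lambda_*<\infty$. Here we follow the approach of Hoeffding (1952). For every $\epsilon>0$,
$$\sum_\ell\mathbb E\big[v_\ell^2\eta_\ell^2\,\mathbf 1\{|v_\ell\eta_\ell|>\epsilon\}\big]\le\mathbb E\big[\eta_1^2\,\mathbf 1\{|\eta_1|>\epsilon/\|\mathbf v\|_\infty\}\big]\to0.$$
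This is Lindeberg's condition, so $\sum_\ell D_\ell=\lambda+\sum_\ell v_\ell\eta_\ell$ converges in distribution to $\mathcal N(\lambda_*,\tau^2)$. By a union bound, the same display gives $\max_\ell|v_\ell\eta_\ell|\to0$ in probability.

Also, $\sum_\ell v_\ell^2\eta_\ell^2\to\tau^2$ in probability. Indeed, the sum has mean $\tau^2$, and its part with $|\eta_\ell|\le K$ has variance at most $K^4\|\mathbf v\|_\infty^2\to0$. The remainder is nonnegative with mean $\mathbb E[\eta_1^2\mathbf 1\{|\eta_1|>K\}]$, which is arbitrarily small for large $K$.

The vector $(\lambda v_\ell^2)_\ell$ has Euclidean norm at most $\lambda\|\mathbf v\|_\infty\to0$. Hence $\|\mathbf D\|_2\to\tau$ and $\|\mathbf D\|_\infty\to0$ in probability. By (9),
$$p=\bar\Phi\Big(\sum_\ell D_\ell\big/\|\mathbf D\|_2\Big)+o_P(1)\ \xrightarrow{\ d\ }\ \bar\Phi(N+\lambda_*/\tau),\qquad N\sim\mathcal N(0,1).$$
The limit has no atoms, so $\beta(\mathbf w)\to\Phi(\lambda_*/\tau-z_\alpha)$. $\square$

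*Proof of Theorem 3.* By Lemma A.4, $\mathbf w\ne0$ with probability tending to one, and
$$\frac{\|\mathbf w\|_\infty}{\|\mathbf w\|_2}\le\frac{2\max_i|\mu_i|}{\widehat{\mathrm{ISS}}_n}=o_P(1).$$
Lemma A.5 then gives
$$\mathbb P\{p\le\alpha\mid\mathbf Y,\mathbf Z\}=\Phi\Big(\frac{\|\mathbf w\|_2}{\sqrt2\,\sigma}-z_\alpha\Big)+o_P(1).$$
Inserting the two bounds of Lemma A.4 completes the proof. $\square$
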